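# Asymptotic posterior normality at almost every parameter without a tail condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bernstein–von Mises theorem; Martingales; Multiparameter cases; Observed information; Posterior normality; Stochastic processes

**Abstract.** Weng and Tsai (2008) derived posterior normality for multiparameter stochastic processes from growth and continuity of the observed information, a tail condition on the likelihood, and regularity of the prior. We remove the last two requirements at almost every parameter value. The loglikelihood is twice continuously differentiable, and the growth and continuity conditions are assumed almost surely, at prior-almost every true value. One local condition is added, which is automatic when the normalized one-step changes of the score and the information are bounded. If some estimator is consistent, then for any prior density and prior-almost every true value, the posterior is almost surely asymptotically normal in total variation, about a local maximum of the likelihood. In discrete time the consistency assumption can be dropped, and the posterior then approaches a countable mixture of normal laws. Examples show that neither the exceptional null set nor the added condition can be omitted.

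## 1. Introduction

Normal approximation of posterior distributions is among the oldest topics of asymptotic statistics. Walker (1969) treated independent observations. Stochastic processes were studied by Heyde and Johnstone (1979), Chen (1985), Sweeting and Adekola (1987), Sweeting (1992), and Kim (1998), among others. The usual theorem has two local hypotheses: the observed information diverges, and it varies little over a neighborhood of the true parameter or of its estimate. For nonergodic processes the neighborhood must be allowed to shrink. A third hypothesis then controls the likelihood on the rest of the parameter space. This tail condition is normally the hardest to verify, especially when the likelihood has many local maxima or the information grows at different rates in different directions.

Weng and Tsai (2008), extending Weng (2003), used Stein's Identity to prove a multiparameter theorem under hypotheses of these three kinds, together with regularity conditions on the prior. The purpose of the present paper is to show that, at almost every parameter value, the local hypotheses already control the tails. We assume information growth and information continuity in their almost sure forms, along with a local condition on the effect of a single observation. Under these assumptions, in discrete time, the distance from the posterior to a Laplace approximation near the true value converges to $1-w$. Here $w>0$ is the mass that the limiting posterior gives to the true value. If a consistent estimator exists, then $w=1$. The prior may be any probability density, and no relation between the extreme eigenvalues of the information is imposed. The price is a null set of exceptional parameter values.

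The proof follows the likelihood through time. We maintain a convex set on which the loglikelihood is concave, and we cut off a half-space whenever a new observation destroys concavity somewhere in it. At least half of the likelihood mass of each removed piece lies at points where the local condition fails. As the pieces are disjoint, the probability of ever losing the true parameter is at most twice the probability that the local condition ever fails there.

Section 2 describes the model, and Section 3 proves this inequality. The conditions and main theorems, including a continuous time version, are in Section 4. Section 5 relates them to earlier work. Section 6 treats an adaptive periodic regression and a nonhomogeneous Poisson process, and gives the counterexamples.

## 2. The model

Let $(\mathcal F_t)$ be a filtration on a sample space $\Omega$, where $\mathcal F_t$ represents the data available at time $t$, and let $\mathcal F_\infty=\sigma(\bigcup_t\mathcal F_t)$. Time is discrete except in Theorem 4.3 and Section 6.2. Let $P_\theta$, $\theta\in\Theta$, be probability measures on $\mathcal F_\infty$, where $\Theta\subset\mathbb R^k$ is open. We assume that on $\mathcal F_t$ each $P_\theta$ has a density $e^{\ell_t(\theta)}$ with respect to a common $\sigma$-finite measure, and that $\ell_t$ is twice continuously differentiable on $\Theta$. The observed information is $J_t(\theta)=-\nabla^2\ell_t(\theta)$.

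Let $\Pi$ be a prior distribution on $\Theta$ with Lebesgue density $\xi$, and put
$$\mathbf P(d\theta,d\omega)=\Pi(d\theta)P_\theta(d\omega).$$
The posterior $\Pi_t$, with density proportional to $e^{\ell_t}\xi$, is the conditional law of $\theta$ given $\mathcal F_t$. Let $\Pi_\infty$ be the conditional law given $\mathcal F_\infty$. By Fubini's theorem, whatever holds $\mathbf P$-a.s. holds $P_{\theta_0}$-a.s. for $\Pi$-almost every $\theta_0$.

Call $y$ a *mode* of $\ell_t$ if $\nabla\ell_t(y)=0$ and $J_t(y)$ is positive definite. For a mode $y$, let $N_{t,y}$ be the normal law with mean $y$ and covariance $J_t(y)^{-1}$. For a signed measure $\mu$, write $\|\mu\|=\sup_A|\mu(A)|$, and let $|\mu|$ be its variation measure. Put
$$d_t=\inf\{\|\Pi_t-N_{t,y}\|: y\text{ is a mode of }\ell_t\},$$
with $d_t=1$ if there is no mode or the posterior is undefined.

A *rational ball* is a Euclidean ball with rational center and radius. Each mode is the unique maximizer of $\ell_t$ on some rational ball where $J_t$ is positive definite, so the modes can be enumerated measurably. Let $\hat\theta_t$ be the first one that comes within $1/(1+t)$ of the infimum, and define
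$$B_t'B_t=J_t(\hat\theta_t),\qquad Z_t=B_t(\theta-\hat\theta_t).$$
If no such mode is available, the definitions are arbitrary. Our aim is to prove that, for $\Pi$-almost every $\theta_0$,
$$\hat\theta_t\to\theta_0\quad\text{and}\quad \sup_A|\Pi_t(Z_t\in A)-\Phi_k(A)|\to0\qquad P_{\theta_0}\text{-a.s.},\tag{1}$$
where $\Phi_k$ is the standard normal law and $A$ ranges over the Borel sets. The second assertion is equivalent to $d_t\to0$. We do not claim that $\hat\theta_t$ is the global maximizer of the likelihood, which need not exist under our conditions.

## 3. Preliminary results

We first introduce the local quantities. When $J_t(x)$ is positive definite, let
$$|v|_{t,x}=(v'J_t(x)v)^{1/2},\qquad \mathcal E_t(x,r)=\{z:|z-x|_{t,x}\le r\},$$
$$\Delta_t(x,r)=\sup_{z\in\mathcal E_t(x,r)}\ \sup_{v\ne0}\left|\frac{v'J_t(z)v}{v'J_t(x)v}-1\right|.$$
Set $\Delta_t(x,r)=\infty$ if $J_t(x)$ is not positive definite or $\mathcal E_t(x,r)\not\subset\Theta$. These ellipsoids are the ones used in the theory of self-concordant functions (Nesterov and Nemirovskii, 1994).

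The effect of the $t$th observation at $x$ is measured by
$$\gamma_t(x)=\max\left\{1,\ \sup_{v\neq0}\frac{|v|_{t,x}}{|v|_{t-1,x}}\right\},\qquad
\kappa_t(x)=\sup_{v\ne0}\frac{|v'(\nabla\ell_t(x)-\nabla\ell_{t-1}(x))|}{|v|_{t-1,x}},$$
which we combine into
$$a_t(x)=\gamma_t(x)\,[\gamma_t(x)+\kappa_t(x)]\ge1 .$$
Let $R_t$ be the set of $x$ at which $J_{t-1}(x)$ and $J_t(x)$ are positive definite and
$$\Delta_{t-1}\big(x,8\sqrt k\,a_t(x)\big)\le\tfrac12,\qquad \Delta_t\big(x,8\sqrt k\,a_t(x)\big)\le\tfrac12. \tag{2}$$

A family of functions of $(x,\omega)$, or of random subsets of $\Theta$, is called *adapted* if its $t$th member is measurable for the product of the Borel field and $\mathcal F_t$. The objects just defined are adapted, since the suprema can be taken over countable sets.

The first lemma is standard; see Doob (1949) and Blackwell and Dubins (1962).

**Lemma 3.1.** *If $f$ is $\Pi$-integrable, then $\int f\,d\Pi_t\to\int f\,d\Pi_\infty$ $\mathbf P$-a.s. If $0\le f_t\le1$ is adapted, then $\mathbf P$-a.s.*
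$$\liminf_t\int f_t\,d\Pi_t\ge\int\liminf_t f_t\,d\Pi_\infty .$$

**Proof.** The first assertion is the martingale convergence theorem. For $t\ge n$ we have $\int f_t\,d\Pi_t\ge\mathbf E(\inf_{s\ge n}f_s\mid\mathcal F_t)$. Let $t\to\infty$ and then $n\to\infty$. □

The next two lemmas are deterministic. Write $L_t(A)=\int_Ae^{\ell_t(x)}dx$.

**Lemma 3.2.** *Suppose that $J_t$ is positive semidefinite on the segment $[x,y]\subset\Theta$, that $\nabla\ell_t(y)'(x-y)\le0$, and that $\Delta_t(x,r)\le1/2$. Then, with $d=|x-y|_{t,x}$,*
$$\nabla\ell_t(x)'(y-x)\ge\tfrac12\min(r,d)\,d .$$

**Proof.** With $v=y-x$,
$$\nabla\ell_t(x)'v=\nabla\ell_t(y)'v+\int_0^1v'J_t(x+sv)v\,ds .$$
The first term and the integrand are nonnegative, and the integrand is at least $d^2/2$ when $sd\le r$. □

**Lemma 3.3.** *Let $C$ be a convex Borel set whose closure $\bar C$ is a compact subset of $\Theta$. Let $y\in\bar C$ and $\rho\ge4\sqrt k$. Let $G\subset C$ be a Borel set such that every $x\in G$ satisfies*
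$$\Delta_t(x,2)\le\tfrac12,\qquad |x-y|_{t,x}\ge\rho,\qquad \nabla\ell_t(x)'(y-x)\ge\rho\,|x-y|_{t,x}.\tag{3}$$
*Then $L_t(G)\le\alpha(\rho)L_t(C)$, where $\alpha(\rho)=3e^{1-3\rho/4}<1/2$.*

**Proof.** Let $x\in G$ and $d(x)=|x-y|_{t,x}$. For $1/d(x)\le s\le2/d(x)$ put $z=x+s(y-x)$. Then $s\le2/\rho\le1/2$ and $z\in\bar C\cap\mathcal E_t(x,2)$. Taylor's formula and (3) give
$$\ell_t(z)-\ell_t(x)\ge\rho\,sd(x)-\tfrac34(sd(x))^2\ge\rho-1 .$$
Moreover, $z-y=(1-s)(x-y)$ and $\frac12J_t(x)\le J_t(z)\le\frac32J_t(x)$. Hence
$$J_t(z)\text{ is positive definite and }\ \tfrac13\le s\,|z-y|_{t,z}\le\tfrac83. \tag{4}$$
For fixed $s$ we have $dx=(1-s)^{-k}dz$, and $(1-s)^{-k}\le e^{2sk}\le e^{4k/\rho}\le e^{\rho/4}$. Integrating with respect to $ds/s$ and using Tonelli's theorem,
$$
\begin{aligned}
(\log2)L_t(G)&\le e^{1-\rho}\int_G\int_{1/d(x)}^{2/d(x)}e^{\ell_t(x+s(y-x))}\,\frac{ds}s\,dx\\
&\le e^{1-3\rho/4}\int_{\bar C}e^{\ell_t(z)}\int_0^\infty 1\{(4)\text{ holds}\}\,\frac{ds}s\,dz
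\ \le\ e^{1-3\rho/4}(\log8)L_t(\bar C).
\end{aligned}
$$
The boundary of a convex set is Lebesgue null, so $L_t(\bar C)=L_t(C)$. Finally, $\alpha(\rho)\le3e^{-2}<1/2$. □

Let $Q$ be an open cube with closure in $\Theta$. For the uniform prior on $Q$, denote the joint law by $\mathbf P_Q$ and the posteriors by $U_t$ and $U_\infty$. Thus $U_t(A)=L_t(A\cap Q)/L_t(Q)$.

A *chain* is an adapted decreasing sequence $(K_t)_{t\ge T}$ of open convex subsets of $Q$, possibly empty, such that $J_t$ is positive semidefinite on $K_t$ for each $t$. We write $K_\infty=\bigcap_tK_t$. The following proposition is the key step. Its gradient cuts are borrowed from the cutting-plane methods of convex optimization.

**Proposition 3.1.** *Let $K_T$ be an $\mathcal F_T$-measurable random open convex subset of $Q$ on which $J_T$ is positive semidefinite. Then $K_T$ is the first member of a chain for which*
$$\mathbf P_Q(\theta\in K_T\setminus K_\infty)\le2\,\mathbf P_Q(\theta\in K_T,\ \theta\notin R_t\text{ for some }t>T). \tag{5}$$

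**Proof.** Enumerate the rational points of $Q$ as $q_1,q_2,\dots$. Suppose that $K_{t-1}$ has been constructed, and put $K^{(0)}=K_{t-1}$. If $q_j\in K^{(j-1)}$ and $J_t(q_j)$ has a negative eigenvalue, let
$$C_j=\{x\in K^{(j-1)}:\nabla\ell_{t-1}(q_j)'(x-q_j)\le0\}.$$
Otherwise let $C_j=\emptyset$. Put $K^{(j)}=K^{(j-1)}\setminus C_j$, and let $K_t$ be the interior of $\bigcap_jK^{(j)}$.

All these sets are convex. They are also jointly measurable at time $t$. For $K_t$ this holds because the interior of a convex set is the union of the open simplices whose vertices are rational points of the set.

If $J_t$ had a negative eigenvalue somewhere in the open set $K_t$, it would have one at some $q_j\in K_t$. That point would belong to $C_j$ and would have been removed. So $J_t$ is positive semidefinite on $K_t$, and we obtain a chain.

Now consider a nonempty piece $C_j$, and write $y=q_j\in C_j$. We verify (3) with $\rho=4\sqrt k$ for every $x\in C_j\cap R_t$. Write $\gamma=\gamma_t(x)$, $\kappa=\kappa_t(x)$, $v=y-x$, and let $r=2\rho\gamma(\gamma+\kappa)$ be the radius in (2).

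The first inequality in (3) holds because $r\ge2$. Next, $J_t$ is positive definite on $\mathcal E_t(x,r)$ but not at $y$. Hence $|v|_{t,x}>r\ge\rho$, which is the second inequality. It also follows that $|v|_{t-1,x}\ge r/\gamma$. The segment $[x,y]$ lies in $K_{t-1}$, so Lemma 3.2 at time $t-1$ gives
$$\nabla\ell_{t-1}(x)'v\ge\frac r{2\gamma}|v|_{t-1,x}=\rho(\gamma+\kappa)|v|_{t-1,x}.$$
Therefore
$$\nabla\ell_t(x)'v\ge[\rho(\gamma+\kappa)-\kappa]\,|v|_{t-1,x}\ge\rho\gamma|v|_{t-1,x}\ge\rho|v|_{t,x},$$
which is the third inequality.

By Lemma 3.3, $L_t(C_j\cap R_t)\le L_t(C_j)/2$, that is, $L_t(C_j)\le2L_t(C_j\setminus R_t)$. The $C_j$ partition $K_{t-1}\setminus K_t$ up to a Lebesgue null set. Summing over $j$, dividing by $L_t(Q)$ and taking expectations, we get
$$\mathbf P_Q(\theta\in K_{t-1}\setminus K_t)\le2\,\mathbf P_Q(\theta\in K_{t-1}\setminus K_t,\ \theta\notin R_t).$$
The events on the right are disjoint for different $t$, so summation over $t>T$ gives (5). □

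Note that (5) involves no limit and no assumption beyond those of Section 2. The dimension enters only through the factor $\sqrt k$ in (2).

## 4. Main results

The following conditions refer to a parameter value $\theta$ and a sample path. The first two are information growth and information continuity. The third asks that the information be stable over a radius proportional to the size of one step.

**(C1)** $\lambda_{\min}(J_t(\theta))\to\infty$.

**(C2)** $\Delta_t(\theta,r)\to0$ for every fixed $r>0$.

**(C3)** $\theta\in R_t$ for all sufficiently large $t$.

If $\limsup_t a_t(\theta)<\infty$, then (C3) follows from (C2). None of the conditions assumes that the likelihood equation has a root.

Let $B(\theta;\delta)$ denote the open Euclidean ball. We treat the uniform prior on $Q$ first, and then pass to arbitrary priors.

**Lemma 4.1.** *There is a countable family of chains such that, $\mathbf P_Q$-a.s. on the event that* (C3) *holds at $\theta$, we have $\theta\in K_\infty$ for some chain in the family.*

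**Proof.** The event is the union of the sets $A_n=\{\theta\in R_t\text{ for all }t>n\}$. Fix $n$ and $\varepsilon>0$.

Products of dyadic subcubes of $Q$ with events in $\bigcup_t\mathcal F_t$ generate the product $\sigma$-field. Hence there are $T\ge n$, a partition of $Q$ into dyadic subcubes $Q_i$ of equal size, and events $F_i\in\mathcal F_T$, such that $W=\bigcup_iQ_i\times F_i$ satisfies $\mathbf P_Q(W\triangle A_n)<\varepsilon$.

On $A_n$ the matrix $J_T(\theta)$ is positive definite, and $J_T$ is continuous. Keeping $T$ and $W$ fixed, we may therefore refine the partition until the following holds: on $A_n$, outside an event of probability $\varepsilon$, $J_T$ is positive definite on the whole subcube containing $\theta$.

Let $K_T^i$ be the interior of $Q_i$ if $F_i$ occurs and $J_T$ is positive semidefinite on $Q_i$. Otherwise let it be empty. The events $\{\theta\in K_T^i\}$ are disjoint, lie in $W$, and cover $A_n$ up to probability $2\varepsilon$. By Proposition 3.1 the corresponding chains satisfy
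$$\sum_i\mathbf P_Q(\theta\in K^i_T\setminus K^i_\infty)\le2\mathbf P_Q(W\setminus A_n)\le2\varepsilon .$$
So the events $\{\theta\in K_\infty^i\}$ cover $A_n$ up to probability $4\varepsilon$. Collect these chains for all $n$ and for $\varepsilon=1,1/2,1/3,\dots$. □

**Lemma 4.2.** *The following holds $\mathbf P_Q$-a.s. on the event that* (C1)–(C3) *hold at $\theta$. The mass $u=U_\infty(\{\theta\})$ is positive, and for large $t$ there are modes $y_t$ of $\ell_t$ such that*
$$y_t\to\theta,\qquad\lambda_{\min}(J_t(y_t))\to\infty,\qquad\Delta_t(y_t,r)\to0\ \text{ for every }r>0, \tag{6}$$
$$\lim_{\delta\downarrow0}\limsup_t\,|U_t-uN_{t,y_t}|(B(\theta;\delta))=0. \tag{7}$$

**Proof.** By Lemma 4.1 it suffices to fix a chain and work on the event $\{\theta\in H\}$, where $H$ is the random set of points of $K_\infty$ at which (C1) and (C2) hold. For integers $m$ let
$$G_t^m=\{x\in K_t:\lambda_{\min}(J_t(x))\ge m^2,\ \Delta_t(x,m)\le1/m\}.$$
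Each point of $H$ lies in $G_t^m$ for all large $t$. By Lemma 3.1, for almost every path,
$$U_t(B)\to U_\infty(B),\qquad\liminf_tU_t(B\cap G_t^m)\ge U_\infty(B\cap H) \tag{8}$$
for all $m$ and all open rational balls $B$.

Paths with $U_\infty(H)=0$ contribute no probability to $\{\theta\in H\}$. So fix a path satisfying (8) with $u=U_\infty(H)>0$; Step 1 identifies this number with the $u$ in the statement. Let $y_t$ maximize $\ell_t$ over the closure of $K_t$. By convexity of $K_t$,
$$\nabla\ell_t(y_t)'(x-y_t)\le0\qquad\text{for all }x\in K_t. \tag{9}$$

*Step 1: there is a single atom.* Let $\rho\ge4\sqrt k$ and $m\ge2\rho$, and put
$$D_t=\{x\in G_t^m:|x-y_t|_{t,x}<2\rho\}\subset B(y_t;2\rho/m).$$
By (9) and Lemma 3.2 with $r=2\rho$, every point of $G_t^m\setminus D_t$ satisfies (3) with $y=y_t$. Lemma 3.3 with $C=K_t$ gives $U_t(G_t^m\setminus D_t)\le\alpha(\rho)$. Hence
$$\liminf_tU_t(B\cap D_t)\ge U_\infty(B\cap H)-\alpha(\rho). \tag{10}$$

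Suppose that $U_\infty(B\cap H)>0$, and choose $\rho$ so that the right side of (10) is positive. Then $D_t$ meets $B$ for large $t$. Since $m$ is arbitrary, the distance from $y_t$ to $B$ tends to zero. It follows that $y_t$ converges to every point of the support of $U_\infty(\cdot\cap H)$.

The support is therefore a single point $x_0$, with $x_0\in H$, $U_\infty(\{x_0\})=u$ and $y_t\to x_0$. Since $U_\infty(H\setminus\{x_0\})=0$, we have $\theta=x_0$ a.s. on $\{\theta\in H\}$.

*Step 2: the information is continuous about $y_t$.* Fix $\rho\ge4\sqrt k$ with $\alpha(\rho)<u$. Given $r$, take $m\ge2\rho+2r$. By (10), $D_t$ contains a point $x$ for large $t$. Then $J_t(y_t)$ lies between $(1-1/m)J_t(x)$ and $(1+1/m)J_t(x)$, and $\mathcal E_t(y_t,r)\subset\mathcal E_t(x,m)$. Consequently
$$\lambda_{\min}(J_t(y_t))\ge m(m-1),\qquad\Delta_t(y_t,r)\le2/(m-1).$$
This proves (6).

The same comparison shows that $D_t\subset\mathcal E_t:=\mathcal E_t(y_t,3\rho)$. By (6), $\mathcal E_t$ eventually lies in $Q$ and in any given open rational ball $B\ni x_0$. So (8) gives
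$$\limsup_tU_t(\mathcal E_t)\le U_\infty(B),\qquad \limsup_tU_t(\mathcal E_t\setminus K_t)\le U_\infty(B)-u.$$
Shrinking $B$ to $x_0$ and using (10), we obtain
$$u-\alpha(\rho)\le\liminf_tU_t(\mathcal E_t)\le\limsup_tU_t(\mathcal E_t)\le u,\qquad U_t(\mathcal E_t\setminus K_t)\to0. \tag{11}$$

*Step 3: $y_t$ is a mode.* Let $g_t=\nabla\ell_t(y_t)$. By (6), uniformly on $\mathcal E_t$,
$$\ell_t(x)=\ell_t(y_t)+g_t'(x-y_t)-\tfrac12|x-y_t|_{t,y_t}^2+o(1). \tag{12}$$
If $g_t\ne0$, the half of $\mathcal E_t$ on which $g_t'(x-y_t)>0$ is disjoint from $K_t$, by (9). By (12) and reflection in $y_t$, this half carries a fraction at least $1/2-o(1)$ of $U_t(\mathcal E_t)$. For large $t$ this contradicts (11). So $g_t=0$ eventually.

*Step 4: the normal approximation.* By (12), the laws $U_t$ and $N_{t,y_t}$, each conditioned on $\mathcal E_t$, are at distance $o(1)$. Also $N_{t,y_t}(\mathcal E_t)=1-\tau(\rho)$, where $\tau(\rho)=P(\chi_k^2>9\rho^2)$. For an open rational ball $B\ni x_0$,
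$$|U_t-uN_{t,y_t}|(B)\le U_t(B\setminus\mathcal E_t)+\tau(\rho)+|U_t(\mathcal E_t)-u(1-\tau(\rho))|+o(1).$$
By (8) and (11), the upper limit is at most $U_\infty(B)-u+2\alpha(\rho)+2\tau(\rho)$. Letting $\rho\to\infty$ and shrinking $B$ to $x_0$ gives (7). □

**Theorem 4.1.** *Let $\xi$ be any prior density on $\Theta$. For $\Pi$-almost every $\theta_0$, the following holds $P_{\theta_0}$-a.s. on the event that* (C1)–(C3) *hold at $\theta_0$. The mass $w=\Pi_\infty(\{\theta_0\})$ is positive, and for large $t$ there are modes $y_t$, satisfying* (6) *with $\theta=\theta_0$, such that*
$$\lim_{\delta\downarrow0}\limsup_t\,|\Pi_t-wN_{t,y_t}|(B(\theta_0;\delta))=0. \tag{13}$$
*Moreover,*
$$\|\Pi_t-N_{t,y_t}\|\to1-w. \tag{14}$$

**Proof.** Countably many cubes $Q$ cover $\Theta$, so we may fix one and work on $\{\theta\in Q\}$. There $\mathbf P$ is absolutely continuous with respect to $\mathbf P_Q$. Hence, $\mathbf P$-a.s. on this event, Lemma 4.2 applies, and Lemma 3.1 applies to both $U_t$ and $\Pi_t$. We may also assume that $0<\xi(\theta)<\infty$, that $\Pi_\infty(Q)>0$, and that $\int\xi\,dU_\infty<\infty$.

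Suppose that (C1)–(C3) hold at $\theta$, and take $u$ and $y_t$ from Lemma 4.2. On $Q$ we have $d\Pi_t=c_t\,\xi\,dU_t$, where
$$c_t=\frac{\Pi_t(Q)}{\int\xi\,dU_t}\to c=\frac{\Pi_\infty(Q)}{\int\xi\,dU_\infty}.$$
Here $0<c<\infty$, because $\int\xi\,dU_\infty\ge u\xi(\theta)>0$. Put $w=cu\xi(\theta)>0$. For an open rational ball $B$ with $\theta\in B\subset Q$,
$$|\Pi_t-wN_{t,y_t}|(B)\le c_t\int_B|\xi-\xi(\theta)|\,dU_t+\xi(\theta)|c_t-c|+c\,\xi(\theta)\,|U_t-uN_{t,y_t}|(B).$$

Apply Lemma 3.1 to the countably many functions $|\xi-q|1_B$ with $q$ rational, and let $q\to\xi(\theta)$. This shows that the integral above converges to $\int_B|\xi-\xi(\theta)|\,dU_\infty$. By dominated convergence, that limit tends to zero as $B$ shrinks to $\theta$. Together with (7), this proves (13).

Since $N_{t,y_t}(B)\to1$ and $\Pi_t(B)\to\Pi_\infty(B)$, it follows from (13) that $w=\Pi_\infty(\{\theta\})$. Finally, $1-\|\Pi_t-N_{t,y_t}\|$ is the integral of the minimum of the two densities, so
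$$wN_{t,y_t}(B)-|\Pi_t-wN_{t,y_t}|(B)\le1-\|\Pi_t-N_{t,y_t}\|\le\Pi_t(B)+N_{t,y_t}(B^c).$$
Let $t\to\infty$ and shrink $B$ to obtain (14). □

Thus, on the event in the theorem, the normal approximation at $y_t$ is asymptotically exact precisely when the posterior is consistent. The corollary describes the whole posterior when it is not.

**Corollary 4.1.** *Suppose that* (C1)–(C3) *hold at $\theta_0$ $P_{\theta_0}$-a.s., for $\Pi$-almost every $\theta_0$. Then $\mathbf P$-a.s. the measure $\Pi_\infty=\sum_jw_j\delta_{\theta_j}$ is purely atomic, and there are modes $y_{t,j}\to\theta_j$ such that*
$$\Big\|\Pi_t-\sum_jw_jN_{t,y_{t,j}}\Big\|\to0 .$$
*Each $y_{t,j}$ is defined for large $t$, and terms not yet defined are omitted from the sum.*

**Proof.** For almost every path, the exceptional $\mathbf P$-null set has a $\Pi_\infty$-null section. So $\Pi_\infty$-almost every point is an atom at which (6) and (13) hold. Choose finitely many atoms of total mass at least $1-\varepsilon$, apply (13) on small disjoint balls about them, and let $\varepsilon\to0$. □

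The next theorem is our counterpart of Theorems 4.1–4.3 of Weng and Tsai (2008).

**Theorem 4.2.** *Let $\xi$ be any prior density on $\Theta$, and let $\tilde\theta_t$ be any sequence of estimators. Suppose that, for $\Pi$-almost every $\theta_0$,*

(i) (C1)–(C3) *hold at $\theta_0$ $P_{\theta_0}$-a.s.;*

(ii) *$\tilde\theta_t\to\theta_0$ in $P_{\theta_0}$-probability.*

*Then* (1) *holds for $\Pi$-almost every $\theta_0$.*

**Proof.** By (ii), a subsequence of $\tilde\theta_t$ converges to $\theta$ $\mathbf P$-a.s. So $\theta$ is a.s. a function of the path, and $\Pi_\infty=\delta_\theta$. Theorem 4.1 gives $\|\Pi_t-N_{t,y_t}\|\to0$. Hence $d_t\to0$ and $\|N_{t,\hat\theta_t}-N_{t,y_t}\|\to0$.

Testing the last relation on half-spaces whose boundary passes through $\hat\theta_t$ shows that $|\hat\theta_t-y_t|_{t,y_t}\to0$. By (6), $\ell_t$ is eventually strictly concave on $\mathcal E_t(y_t,1)$. So $\hat\theta_t=y_t$ for large $t$, and $\hat\theta_t\to\theta$. □

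For continuous time, assume that $t\mapsto\ell_t$ is right continuous with left limits $\ell_{t-}$. Convergence here means locally uniform convergence of $\ell_t$ and its first two derivatives. Define $a_t$ with $t-$ in place of $t-1$, and replace (C3) by the following condition.

**(C3′)** $\Delta_{t-}(\theta,9\sqrt k\,a_t(\theta))\le1/3$ and $\Delta_t(\theta,9\sqrt k\,a_t(\theta))\le1/3$ for all large $t$.

This follows from (C1) and (C2) when $\limsup_ta_t(\theta)<\infty$. In particular it follows from them if the likelihood is continuous in $t$, since then $a_t=1$.

**Theorem 4.3.** *In continuous time, under the path regularity just stated, Theorem 4.2 holds with* (C3′) *in place of* (C3).

**Proof.** For $s<t$, define $a_{s,t}$ with $s$ in place of $t-1$. Call the pair $(s,t)$ *regular* if the analogue of (2) holds at $\theta$.

Suppose that the inequalities in (C3′) hold throughout $[n,n+1]$. We claim that all sufficiently close pairs in this interval are regular. Otherwise there is a sequence of irregular pairs converging to a single time $\tau$, along which $(\ell_s,\ell_t)$ tends to $(\ell_{\tau-},\ell_{\tau-})$, $(\ell_{\tau-},\ell_\tau)$ or $(\ell_\tau,\ell_\tau)$. Then $a_{s,t}$ tends to $1$ or to $a_\tau$. The ellipsoids of radius $8\sqrt k\,a_{s,t}$ therefore lie eventually in the corresponding limiting ellipsoids of radius $9\sqrt k\,a_\tau$. By uniform convergence, both moduli in (2) have upper limit at most $1/3$, a contradiction.

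Divide $[n,n+1]$ into $2^{m_n}$ equal parts. Choose $m_n$ so large that each of the following events has $\mathbf P$-probability at most $2^{-n}$:

(a) all sufficiently fine dyadic partitions of $[n,n+1]$ have only regular consecutive pairs, but this partition does not;

(b) the supremum of $d_t$ over dyadic $t\in[n,n+1]$ exceeds its maximum over the partition points by more than $1/n$.

By the Borel–Cantelli lemma, the model observed at the partition points satisfies the hypotheses of Theorem 4.2. In view of (b), $d_t\to0$ a.s. along the dyadic rationals. Martingale convergence also gives $\Pi_t(C)\to1$ along the dyadic rationals, for every closed rational ball $C\subset\Theta$ with $\theta$ in its interior.

It remains to pass to all real times. Fix $\varepsilon<1/4$ and a large $t$. For every dyadic $s>t$ we have $\Pi_s(C)\ge1-\varepsilon$, and there is a mode $y_s$ with $\|\Pi_s-N_{s,y_s}\|\le\varepsilon$. Then $N_{s,y_s}(C)>1/2$, so $y_s\in C$ and the matrices $J_s(y_s)^{-1}$ are bounded.

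Along a sequence $s\downarrow t$, the points $y_s$ therefore converge to a mode $y$ of $\ell_t$. Moreover $N_{s,y_s}\to N_{t,y}$ and $\Pi_s(\cdot\mid C)\to\Pi_t(\cdot\mid C)$ in total variation. Fatou's lemma, applied to $\int_{\Theta\setminus C}e^{\ell_s}\xi$, shows that $\Pi_t$ is defined and that $\Pi_t(C)\ge1-\varepsilon$. Hence $d_t\le3\varepsilon$.

Thus $d_t\to0$ and $\Pi_t(C)\to1$ along all real times. It follows that $N_{t,\hat\theta_t}(C)\to1$, so $\hat\theta_t\in C$ eventually. Since $C$ can be taken arbitrarily small, (1) follows. □

## 5. Comparison with earlier work

We begin with Weng and Tsai (2008). Conditions (C1) and (C2), together with (ii) of Theorem 4.2, correspond to their (L1) and (L2). Ours are centered at the true value, and the consistent estimator need not be the maximum likelihood estimator. Their (L3) asks for a polynomial bound on the score remainder and a uniformly integrable envelope of the likelihood over the support of the prior. It is replaced by the local condition (C3), which adds nothing when the steps $a_t$ are bounded. Their prior conditions (P1)–(P3) disappear, as do the approximation and integrability conditions in their Theorems 4.2 and 4.3. The conclusion (1) is almost sure and uniform over Borel sets.

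On the other hand, their theorem applies at a prescribed $\theta_0$ and needs its hypotheses only in probability. It is therefore not a special case of ours. Section 6.3 shows that our hypotheses do not give the conclusion at every $\theta_0$.

Sweeting (1992) assumes directly that the nonlocal part of the posterior integral is negligible. His tools for checking this use a nonrandom convex region where the loglikelihood is concave, and a bound on $\log\lambda_{\max}(B_t)/\lambda_{\min}(B_t)$. In our argument a random region of concavity is constructed from the local conditions, and no eigenvalue bound is needed.

The use of martingales under the joint law, at the cost of a prior-null set, is due to Doob (1949). Sternby (1977) applied it to least squares estimation under feedback. Doob's theorem removes the posterior mass outside a fixed ball. If the loglikelihood is eventually concave on such a ball, as in regular ergodic models, little more is required. In general, however, Doob's theorem says nothing about the region between a fixed ball and the shrinking ellipsoid. Proposition 3.1 controls that region. For i.i.d. data the classical way to control it is by exponentially powerful tests (van der Vaart, 1998, Section 10.2).

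The more recent general results known to us also keep a nonlocal assumption.

- Miller (2021) works with a common rate in all directions and a separation or convexity condition.
- Kasprzak et al. (2022) and Katsevich (2023) obtain explicit error bounds, which we do not, under conditions on the likelihood away from its maximum.
- Brunel (2026) assumes i.i.d. data and a concave loglikelihood, but needs less smoothness than we do.
- Rosa (2026) applies Stein's method on sets where the posterior is known to concentrate.

For adaptively collected data, Du et al. (2025) treat Gaussian linear models under $\log\lambda_{\max}=o_p(\lambda_{\min})$, and bandit models under weaker conditions, at a prescribed parameter value. They leave general parametric models as a question for further work. Theorem 4.2 gives an answer under (C1)–(C3), at almost every parameter value.

Finally, approximation by normal mixtures has been studied under global assumptions on the log density by Lu et al. (2017) and Egéa et al. (2026). In Corollary 4.1 the discreteness of the limit is part of the conclusion.

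## 6. Examples

The first example allows a multimodal likelihood and an adaptive design. The second is the process studied by Sweeting (1992) and by Weng and Tsai (2008). We then show that two features of the theorems cannot be removed.

### 6.1. An adaptive periodic regression model

Let $Y_t=x_t'\theta+\varepsilon_t$ modulo $2\pi$. The design vector $x_t\in\mathbb R^k$ is any $\mathcal F_{t-1}$-measurable vector. Given the past, $\varepsilon_t$ has density proportional to $\exp(\beta\cos\varepsilon)$, with $\beta>0$ known. Then
$$\ell_t(\theta)=\beta\sum_{i\le t}\cos(Y_i-x_i'\theta),\qquad J_t(\theta)=\beta\sum_{i\le t}x_ix_i'\cos(Y_i-x_i'\theta).$$
Put $V_t=I_k+\sum_{i\le t}x_ix_i'$ and $h_t=x_t'V_t^{-1}x_t$. We show that, for every $\theta_0$, conditions (C1)–(C3) hold $P_{\theta_0}$-a.s. on the event
$$\lambda_{\min}(V_t)\to\infty,\qquad\sum_th_t^2<\infty. \tag{15}$$
The second requirement holds for all bounded designs, because
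$$h_t^2\le\|x_t\|^2\,x_t'V_t^{-2}x_t\le\|x_t\|^2(\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1}).$$
It also holds for the polynomial phase design $x_t=(1,t,\dots,t^{k-1})'$, where $h_t=O(1/t)$.

We use a supermartingale argument of the type introduced by Robbins and Siegmund (1971). Let $\mu=E\cos\varepsilon_1>0$. Fix $n$, and put
$$M_t=\sum_{n<i\le t}x_ix_i'(\cos\varepsilon_i-\mu),\qquad W_t=\operatorname{tr}(V_t^{-1}M_tV_t^{-1}M_t).$$
For symmetric $M$, the quantity $\operatorname{tr}(AMAM)$ is nondecreasing in the positive semidefinite matrix $A$. Hence $E(W_t\mid\mathcal F_{t-1})\le W_{t-1}+h_t^2$.

The process $W_t+\delta^2-\sum_{n<i\le t}h_i^2$, stopped just before the predictable sum exceeds $\delta^2$, is thus a nonnegative supermartingale starting from $\delta^2$. Therefore
$$P_{\theta_0}\Big(\sup_tW_t>\delta,\ \sum_{i>n}h_i^2\le\delta^2\Big)\le\delta .$$
On (15), the first $n$ observations contribute $o(1)$ to $V_t^{-1/2}J_t(\theta_0)V_t^{-1/2}$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
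$$V_t^{-1/2}J_t(\theta_0)V_t^{-1/2}\to\beta\mu I_k\qquad\text{a.s. on (15)}.$$
This gives (C1).

Next, (15) implies that $\max_{i\le t}x_i'V_t^{-1}x_i\to0$. So $\max_{i\le t}|x_i'(\theta-\theta_0)|\to0$ uniformly over $\theta\in\mathcal E_t(\theta_0,r)$. Since the cosine is Lipschitz, (C2) follows. Finally, $V_t\le V_{t-1}/(1-h_t)$ gives $\gamma_t\to1$, and $\kappa_t=O(h_t^{1/2})$. So $a_t\to1$, and (C3) holds.

Consequently, whenever (15) holds a.s., Corollary 4.1 applies for every prior density. Suppose in addition that $\Theta=(0,2\pi)^k$ and that each coordinate vector is a.s. used as a design point infinitely often, however rarely. The circular means of those observations are then consistent, and Theorem 4.2 gives a single normal limit. No estimate of the other local maxima is needed, and $\lambda_{\min}(V_t)$ may diverge arbitrarily slowly.

### 6.2. Nonhomogeneous Poisson process

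Let $N_t$ be a Poisson process with intensity $\lambda e^{\mu+\lambda t}$, where $\theta=(\lambda,\mu)'\in(0,\infty)\times\mathbb R$. With event times $s_i$,
$$\ell_t(\theta)=N_t(\log\lambda+\mu)+\lambda\sum_{i\le N_t}s_i-e^\mu(e^{\lambda t}-1),$$
so that
$$v'J_t(\theta)v=N_tv_1^2/\lambda^2+e^{\mu+\lambda t}(tv_1+v_2)^2-e^\mu v_2^2 .$$
Put $\Lambda_t=e^{\mu_0+\lambda_0t}$ and $q_t(v)=\Lambda_t[v_1^2/\lambda_0^2+(tv_1+v_2)^2]$. Then $\|v\|^2=O(t^2/\Lambda_t)\,q_t(v)$, and $N_t/\Lambda_t\to1$ a.s.

On the set $\{q_t(\theta-\theta_0)\le r^2\}$ we have $\theta\to\theta_0$ and $e^{\mu+\lambda t}/\Lambda_t\to1$ uniformly. So $v'J_t(\theta)v=(1+o(1))q_t(v)$ there, uniformly in $v$. This proves (C1) and (C2).

At an event time, $v'\nabla\ell_t(\theta_0)$ jumps by $v_1/\lambda_0+tv_1+v_2$, and $v'J_t(\theta_0)v$ jumps by $v_1^2/\lambda_0^2$. Hence $a_t\to1$, and (C3′) holds.

Since $N_t/\Lambda_t=1+O_p(\Lambda_t^{-1/2})$, the estimators $\tilde\lambda_t=\log(N_t/N_{t-1})$ and $\tilde\mu_t=\log N_t-t\tilde\lambda_t$ are consistent. Theorem 4.3 now gives (1) for every prior density, at $\Pi$-almost every $\theta_0$. Weng and Tsai (2008) needed a compactly supported prior in this model. They also showed that the likelihood equation eventually has a unique root, so here $\hat\theta_t$ is the maximum likelihood estimator.

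### 6.3. Two counterexamples

*The null set cannot be omitted.* Let $Y_t$ be i.i.d. $N(g(\theta),I_2)$, where $g(\theta)=(\sin\theta,\sin2\theta)'$, and take the uniform prior on $\Theta=(-\pi,\pi)$. The map $g$ is one-to-one on $\Theta$, and its derivative never vanishes. Under any $\theta_0$, the function $J_t/t$ converges uniformly a.s. to a continuous function that is positive at $\theta_0$, and $a_t\to1$. So (C1)–(C3) hold at every $\theta_0$.

An estimator consistent at every $\theta_0$ is obtained by taking $0$ when $\|\bar Y_t\|\le t^{-1/4}$, and the least squares estimate over $[-\pi,\pi]$ otherwise.

Shifting $\theta$ by $\pi$ modulo $2\pi$ changes only the sign of the first coordinate of $g$. Under $\theta_0=0$, the law of the data is invariant under that change of sign. Hence $E_0\,\Pi_t(|\theta|>\pi/2)=1/2$ for all $t$. The posterior is inconsistent at $0$, and (1) fails there, even in probability.

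*Condition* (C3) *cannot be omitted.* Let $k=1$ and take the standard normal prior. Let $\varepsilon_t$ be standard normal variables and $S_t$ fair random signs, all independent. At time $t$ we observe
$$Y_t=\theta+\sigma_t(\varepsilon_t+b_tS_t)$$
together with the previous sign $S_{t-1}$. Consider two choices of the constants:
$$\text{(I)}\ \ \sigma_t=1/t!,\ \ b_t=\sqrt t;\qquad\qquad\text{(II)}\ \ \sigma_t=2^{-t},\ \ b_t=2\sqrt{\log t}.$$
In both cases $Y_t$ is a consistent estimator, and
$$J_t(\theta)=\sum_{i\le t}\sigma_i^{-2}-\sigma_t^{-2}b_t^2\operatorname{sech}^2\!\big(b_t(Y_t-\theta)/\sigma_t\big).$$
Almost surely $|\varepsilon_t|\le3b_t/4$ for large $t$. The last term is then $o(\sigma_t^{-2})$ uniformly for $|\theta-\theta_0|\le\sigma_tb_t/8$. So $\Delta_t(\theta_0,b_t/9)\to0$, and (C1) and (C2) hold a.s. at every $\theta_0$.

Given $\mathcal F_{t-1}$ and $S_{t-1}$, the parameter is normal with variance $v_{t-1}$, where $v_t^{-1}=1+\sum_{i\le t}\sigma_i^{-2}$. Let $m_{t-1}$ be its conditional mean, and put
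$$\tau_t^2=1+v_{t-1}/\sigma_t^2,\qquad I_t=(\theta-m_{t-1}+\sigma_t\varepsilon_t)/(\sigma_t\tau_t).$$
Under $\mathbf P$, the innovations $I_t$ are independent standard normal variables, independent of the signs.

The posterior $\Pi_t$ is a mixture of two normal laws, one for each value of the last sign. Both have variance $v_t\le\sigma_t^2$. Their means are $2\sigma_tb_t(1-\tau_t^{-2})$ apart, which is a diverging number of standard deviations. The logarithm of the ratio of their weights is
$$2(b_t/\tau_t)(S_tI_t+b_t/\tau_t). \tag{16}$$
Along any sequence of times on which (16) is bounded, such a mixture stays bounded away from all unimodal laws in total variation.

In case (I), $\tau_t\sim t$, so (16) tends to zero a.s. Hence $\liminf_td_t>0$ $\mathbf P$-a.s., although every hypothesis of Theorem 4.2 other than (C3) is satisfied.

In case (II), $\tau_t\to2$. The events that (16) lies in $[-2,2]$ are independent and have probabilities $t^{-1/2+o(1)}$. They occur infinitely often, so $\limsup_td_t>0$ $\mathbf P$-a.s. In this case $\gamma_t\to2$, and the score at $\theta_0$ has increments $(\varepsilon_t+o(1))/\sigma_t$. Since $J_{t-1}(\theta_0)\sim4^t/3$, we get $a_t\le3b_t$ for large $t$, and therefore
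$$\Delta_{t-1}(\theta_0,a_t/30)+\Delta_t(\theta_0,a_t/30)\to0\qquad\text{a.s.}$$
Thus Theorem 4.2 becomes false if the constant $8$ in (2) is replaced by $1/30$. For $k=1$ and bounded $\gamma_t$, the radius in (C3) is sharp up to a constant factor.
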